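# The oracle complexity of bias reduction in assessing solution quality for convex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based bounds on the optimality gap of a candidate solution are inflated by the bias of the sample optimal value. We ask how much of this inflation can be removed by a procedure that uses $n$ i.i.d. scenarios, accesses the cost function through $Q$ calls to a convex solver, and keeps its confidence level for all convex Lipschitz programs.

On a $d$-dimensional quadratic benchmark with an optimal candidate, the traditional estimator has bias $d/(2n)$. For large $n$, and $Q$ at least of order $d^2$, we prove that the smallest attainable median bound is of order $n^{-1}\big(\sqrt d+d^{3/2}/(\sqrt d+\log Q)\big)$. It equals $(1+o(1))d/(2n)$ when $d\to\infty$ and $\log Q=o(\sqrt d)$.

We also treat programs that satisfy a second-order condition, which holds for almost every linear cost vector. There the leading term of the traditional estimator is governed by the trace of a matrix $\Lambda$. If $\Lambda\neq0$ and the candidate has gap $O(1/n)$, then $e^{O(d)}$ calls asymptotically replace the trace by the Frobenius norm, which is optimal up to a constant. Our procedure extends to Lipschitz expectation quadrangle risk measures, and the benchmark trade-off extends to conditional value-at-risk.

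**Keywords** Stochastic programming · Optimality gap estimation · Bias reduction · Oracle complexity · Risk measures

## 1 Introduction

Let $\hat x$ be a candidate solution to the stochastic program

$$
z^*:=\min_{x\in\mathcal X}\rho(f_x),\qquad \rho(Y)=\min_{u\in\mathcal U}\mathbb E[r(Y,u)],\tag{1}
$$

where $f_x=f(x,\xi)$ and the scenario $\xi$ has distribution $P$. Its optimality gap is $G=\rho(f_{\hat x})-z^*$. We want a statistic $B$ that satisfies $B\ge G$ with probability at least $1-\alpha$ and that is small when $G$ is small.

Van Beesten, Koning and Morton [2] reduce this task to the same task for the risk-neutral program

$$
z^*=\min_{y\in\mathcal Y}F(y),\qquad F(y):=\mathbb E[g(y,\xi)],\qquad \mathcal Y\subset\mathbb R^d,\tag{2}
$$

with $y=(x,u)$ and $g=r(f_x,u)$. They complete $\hat x$ to a candidate $\hat y$ using a fresh sample, and give conditions under which the resulting bias vanishes as that sample grows. What remains is the bias of the sample optimal value. It is present even when the candidate is optimal, and it typically grows with $d$. Many corrections for it have been proposed, but a correction is only useful here if the bound stays valid.

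We determine how far valid corrections can go in the oracle model of Section 2. The answer depends on the number $Q$ of convex problems that one is willing to solve. Our benchmark is $g(y,\xi)=\frac12|y|^2-\langle\xi,y\rangle$ with independent random signs $\xi_j$ and the optimal candidate $\hat y=0$. The traditional estimator has bias $d/(2n)$ on it. For large $n$, and $Q$ at least of order $d^2$, the smallest median of a valid bound is as follows.

| Number of solver calls | Smallest median of a valid bound |
|---|---|
| $\log Q=o(\sqrt d)$, $d\to\infty$ | $(1+o(1))\,d/(2n)$ |
| $\sqrt d\le\log Q\le d$ | of order $d^{3/2}/(n\log Q)$ |
| $\log Q\ge d$ | of order $\sqrt d/n$ |

Thus the sample contains enough information to replace $d$ by $\sqrt d$. Yet no valid procedure with polynomially many calls removes even a fixed fraction of the bias in high dimension.

Section 3 proves the lower bound for limited $Q$. It is non-asymptotic and applies to every program with smooth costs and an optimal candidate in the interior. Section 4 constructs a bound that is valid in finite samples for every convex Lipschitz program. Section 5 shows that this bound attains the table. It also shows that, with $e^{O(d)}$ calls and a candidate with gap $O(1/n)$, the bound is asymptotically optimal up to a constant at each regular program with $\Lambda\ne0$. Regularity allows nonsmooth costs and active constraints. Section 6 returns to the risk-averse problem (1).

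## 2 Traditional optimality gap estimator and its bias

### 2.1 Existing literature

Write $\mathbb E^n$ for the average over an i.i.d. sample of size $n$, and let $F_n(y)=\mathbb E^n[g(y,\xi)]$. The traditional estimator

$$
G_n:=F_n(\hat y)-\min_{y\in\mathcal Y}F_n(y)
$$

is upward biased [13, 15]. It underlies the replication procedures of [1, 13]. Its bias has been attacked by the jackknife [16], by matching samples in a probability metric [22], and by smoothing [4]. Bagging [9] improves the associated confidence bounds.

Bounds that are valid in finite samples for convex programs appear in [5, 10]. Guigues, Juditsky and Nemirovski [5] show that their interval for $z^*$, of width $n^{-1/2}$, is optimal in the worst case. We work at the finer scale $1/n$, which is the relevant one for the gap of a good candidate, and we obtain bounds at individual programs. We know of no earlier result that relates the size of a valid gap bound to the number of problems solved.

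Several ingredients are borrowed.

- Statistical tests of optimality conditions go back to [6, 21]. Second-order expansions of sample optimal values are classical under smoothness assumptions [20, Section 5.1].
- The $\sqrt d$ phenomenon and the mixture over random signs come from minimax testing [7, 11]. Confidence balls centered by an independent sample follow [17]; see also [12]. Kong and Valiant [8] use the same phenomenon to estimate the optimal error in linear regression under distributional assumptions.
- Hiding a feature of a convex object in a random direction is a standard device in oracle complexity [3, 14].

The new point is how the last two interact. The sample leaks information about the hidden direction, and the size of that leak reproduces the traditional bias, including its constant.

### 2.2 Valid procedures

Fix a compact convex set $\mathcal Y\subset\mathbb R^d$, a constant $L>0$ and a level $\alpha\in(0,1/4]$. A *program* is a pair $(g,P)$ such that $g$ is measurable in $\xi$ and every $g(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^d$. Until Section 6, $G=F(\hat y)-z^*$.

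A procedure knows $\mathcal Y$, $L$ and $\hat y$. It observes $n$ independent scenarios from $P$ and may randomize. It learns about $g$ through *calls*.

In a call, the procedure chooses $k\le n$ scenarios $\xi^1,\dots,\xi^k$, sampled or not. It also chooses an extended-valued function $\Psi(y,t)$ that is convex in $(y,t)$ and nondecreasing in $t\in\mathbb R^k$. The oracle returns a solution of

$$
\min_{y\in\mathcal Y}\Psi\big(y,g(y,\xi^1),\dots,g(y,\xi^k)\big),
$$

together with the value and a subgradient of each $g(\cdot,\xi^i)$ there. Only calls whose minimum is finite and attained are allowed. Ties are broken by a fixed measurable rule, and the reported subgradient depends only on $(y,\xi^i)$.

A call can evaluate $g$ at a point. It can also solve a weighted, tilted or convexly regularized sample problem exactly. The model therefore includes replication, jackknife, bootstrap and bagging methods.

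A procedure with output $B$ is *valid* if $\mathbb P(B\ge G)\ge1-\alpha$ for every program and every tie-breaking rule.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|v|_A^2=v^\top Av$.

### 2.3 Regular programs: the bias is a trace

Let $y^*$ solve (2). For $v\in\mathcal Y-y^*$ and $\zeta\in\mathbb R^d$, define

$$
\Delta(v):=F(y^*+v)-z^*,\qquad V(\zeta):=\max_{v\in\mathcal Y-y^*}\{-\langle\zeta,v\rangle-\Delta(v)\}.
$$

We call the program *regular* if $V(\zeta)=\frac12|\zeta|_M^2+o(|\zeta|^2)$ as $\zeta\to0$, for some positive semidefinite matrix $M$.

By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion almost everywhere [19, Chapter 13]. Hence, for any program, the one with costs $g(y,\xi)+\langle c,y\rangle$ is regular for almost every $c$. At an interior solution with positive definite Hessian, $M$ is the inverse Hessian.

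Regularity and compactness give $V(\zeta)\le C|\zeta|^2$ for all $\zeta$, and hence $|v|^2\le4C\Delta(v)$. Moreover, the definition of $V(\pm\zeta/t)$ gives, for fixed $t>0$ and uniformly in $v$,

$$
|\langle\zeta,v\rangle|\le t\Delta(v)+\frac{|\zeta|_M^2}{2t}+o(|\zeta|^2).\tag{3}
$$

Every element of $\partial F(y^*)$ is the mean of a measurable selection of $\partial g(y^*,\xi)$ [18]. By optimality, we can thus choose a selection $s^*$ with $\langle\mathbb Es^*,v\rangle\ge0$ for all feasible $v$. Put

$$
\Lambda:=M^{1/2}\operatorname{Cov}(s^*)M^{1/2},\qquad \zeta_n:=\mathbb E^ns^*-\mathbb Es^*.
$$

We will also need the *tilted sample gap*

$$
\varphi_n(\zeta):=\max_{y\in\mathcal Y}\{F_n(\hat y)-F_n(y)-\langle\zeta,y-\hat y\rangle\}\ \ge0 .
$$

It costs one call, and $\varphi_n(0)=G_n$. In asymptotic statements the program is fixed and $n\to\infty$, but the candidate may depend on $n$.

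**Lemma 1 (Expansion of the tilted sample gap).** *Let the program be regular, and let $\hat y=y^*+\hat v$ have gap $G=O(1/n)$.*

*(a) For any tilts $\zeta=o_p(1)$, possibly dependent on the sample, and with $\zeta'=\zeta+\zeta_n$,*

$$
\varphi_n(\zeta)=G+\langle\zeta',\hat v\rangle+\tfrac12|\zeta'|_M^2+o_p(|\zeta'|^2+1/n).\tag{4}
$$

*Up to an error of the same order,*

$$
\tfrac14|\zeta'|_M^2-G\ \le\ \varphi_n(\zeta)\ \le\ 2G+|\zeta'|_M^2.\tag{5}
$$

*(b) If $s(\xi)\in\partial g(\hat y,\xi)$ is measurable, then $\mathbb E|s-s^*|_M^2\to0$ and $M\,\mathbb Es\to0$.*

*Proof.* (a) Let $b^*(v,\xi)=g(y^*+v,\xi)-g(y^*,\xi)-\langle s^*(\xi),v\rangle$. Then $0\le b^*\le2L|v|$ and $\mathbb Eb^*\le\Delta(v)$, so $\operatorname{Var}b^*\le2L|v|\Delta(v)$. We have

$$
F_n(y^*+v)-F_n(y^*)=\Delta(v)+\langle\zeta_n,v\rangle+(\mathbb E^n-\mathbb E)b^*(v,\xi).\tag{6}
$$

Apply Bernstein's inequality on an $n^{-2}$-net of $\mathcal Y-y^*$ of polynomial size. With probability tending to one, the last term of (6) is bounded in absolute value on the net by a constant times

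$$
\sqrt{|v|\Delta(v)\log n/n}+|v|\log n/n .
$$

Now use $|v|^2\le4C\Delta(v)$ and the fact that $b^*$ is $2L$-Lipschitz in $v$. On the same event, for all feasible $v$,

$$
|(\mathbb E^n-\mathbb E)b^*(v,\xi)|\le\varepsilon_n\big(\Delta(v)+1/n\big),\qquad \varepsilon_n=O\big(n^{-1/4}\sqrt{\log n}\big).\tag{7}
$$

Insert (6) and (7) into the definition of $\varphi_n$. Up to $o(1/n)$, the quantity $\varphi_n(\zeta)-G-\langle\zeta',\hat v\rangle$ lies between the two numbers $(1\pm\varepsilon_n)V\big(\zeta'/(1\pm\varepsilon_n)\big)$. This proves (4). Then (5) follows from (3) with $t=2$ and $t=1$.

(b) Let $\mu\in\partial F(y^*)$ and $t\in[0,1]$. Then $\Delta(v)\ge t\langle\mu,v\rangle$, so $V(-t\mu)=0$, and hence $M\mu=0$.

For $w$ in the range of $M$, the directional derivatives $F'(y^*;\pm w)$ therefore vanish. The nonnegative variable $g'(y^*,\xi;w)+g'(y^*,\xi;-w)$ then has mean zero, so it vanishes almost surely. It follows that $M\partial g(y^*,\xi)=\{Ms^*(\xi)\}$ almost surely.

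Since $\hat y\to y^*$, all cluster points of $s(\xi)$ lie in $\partial g(y^*,\xi)$. Bounded convergence completes the proof. ∎

Part (b) shows that $\Lambda$ does not depend on the selection $s^*$. For an optimal candidate, (4) shows that $nG_n$ converges in distribution to $\frac12|N(0,\Lambda)|^2$, whose mean is $\frac12\operatorname{tr}\Lambda$. If $\Lambda=0$, there is nothing to remove at this order.

**Example 1 (Quadratic benchmark).** Let $\mathcal Y=[-1,1]^d$ and $\hat y=0$, and let $\xi$ be uniform on $\{-1,1\}^d$. Let $g(y,\xi)=c(y)-\langle\xi,y\rangle$, where $c(y)=\frac12\sum_jy_j^2$ on $\mathcal Y$ and each summand is continued by its tangent lines outside $[-1,1]$.

We may take $L=2\sqrt d$. The program is regular, with $M=\Lambda=I$ and $G=0$. Also $G_n=\frac12|\mathbb E^n\xi|^2$, which has mean $d/(2n)$.

## 3 A lower bound for procedures with few calls

We first record a version of the classical mixture bound of [7].

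**Lemma 2 (Undetectable changes of distribution).** *Let $W(\xi)\in\mathbb R^d$ be centered under $P$, with covariance $C\ne0$. Let $\theta\in(0,1]$ and $\delta^2=\theta/(n\|C\|_F)$, and assume $\delta\sqrt d\,|W|\le1$. Let $\sigma$ be uniform on the vectors with coordinates $\pm1$ in an orthonormal eigenbasis of $C$. Define*

$$
dP_\sigma=(1-\delta\langle\sigma,W\rangle)\,dP .
$$

*Then $W$ has mean $-\delta C\sigma$ under $P_\sigma$. The total variation distance between $P^n$ and the average of the $P_\sigma^n$ is at most $\theta/2$.*

*Proof.* The mean is immediate. Let $\sigma'$ be an independent copy of $\sigma$, and let $\lambda_j$ be the eigenvalues of $C$. The density of the mixture has second moment

$$
\mathbb E(1+\delta^2\sigma^\top C\sigma')^n\le\prod_j\cosh(n\delta^2\lambda_j)\le e^{\theta^2/2}.
$$

So the distance is at most $\frac12(e^{\theta^2/2}-1)^{1/2}\le\theta/2$. ∎

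On the benchmark, such a change of distribution creates a gap of order only $\sqrt d/n$. To create a larger gap, we also lower the cost function along a narrow valley in the direction $\sigma$. A procedure with few calls does not find the valley.

**Theorem 1 (Lower bound with $Q$ calls).** *Let $(g,P)$ be a program in which every $g(\cdot,\xi)$ has a $1$-Lipschitz gradient. Let $\hat y$ be optimal, and let $\mathcal Y$ contain the ball of radius $R_0>0$ around $\hat y$. Suppose $\Sigma:=\operatorname{Cov}(\nabla g(\hat y,\xi))\ne0$, and put $D=\operatorname{tr}\Sigma/\|\Sigma\|_F$. Let $\theta\in(0,1]$ and*

$$
n\ge\frac d\theta\max\Big\{\frac{4L^2}{\|\Sigma\|_F},\frac{\|\Sigma\|_F}{R_0^2}\Big\}.
$$

*Then every valid procedure with at most $Q\ge1$ calls, when run on $(g,P)$, satisfies*

$$
B\ \ge\ \frac{\operatorname{tr}\Sigma}{2n}\left((1+\theta)^2+\frac{2\log(nQ)+4\theta^{-2}}{\theta D}\right)^{-1}\tag{8}
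$$

*with probability at least $1-\alpha-2\theta$. If the functions $g(\cdot,\xi)$ differ from one another only by affine functions, then $\log(nQ)$ may be replaced by $\log Q$.*

*Proof.* Let $s=\nabla g(\hat y,\xi)$, which has mean zero. Take $\delta$, $\sigma$ and $P_\sigma$ from Lemma 2 with $W=s$. The condition on $n$ gives $\delta|\langle\sigma,s\rangle|\le\theta/2$. Set

$$
K=n\delta^2\operatorname{tr}\Sigma=\theta D,\qquad q^2=(1+\theta)^2K+2\log(nQ)+4\theta^{-2},\qquad t=\frac{\delta\operatorname{tr}\Sigma}{q^2}.
$$

Since $q^2\ge K$, we have $|t\sigma|\le\sqrt d/(n\delta)\le R_0$. So $\hat y+t\sigma$ is feasible.

*Step 1: programs with a large gap.* Let $b(v,\xi)=g(\hat y+v,\xi)-g(\hat y,\xi)-\langle s(\xi),v\rangle$, so that $0\le b(v,\xi)\le\frac12|v|^2$. Let $\ell_{w,\xi}$ be the tangent plane of $b(\cdot,\xi)$ at $w$. Define

$$
b_\sigma(v,\xi)=\sup\{\ell_{w,\xi}(v):\ \ell_{w,\xi}(t\sigma)<t^2q^2/2\},
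$$

$$
g_\sigma(\hat y+v,\xi)=g(\hat y,\xi)+\langle s(\xi),v\rangle+b_\sigma(v,\xi).
$$

Call $(w,\xi)$ *retained* if it satisfies the constraint in the supremum. For each $\xi$, the retained $w$ form an open set that contains $0$, and $b_\sigma=b$ on this set.

The function $g_\sigma(\cdot,\xi)$ is a supremum of tangent planes of $g(\cdot,\xi)$, so it is convex and $L$-Lipschitz. It is measurable in $\xi$, because rational $w$ suffice. Thus $(g_\sigma,P_\sigma)$ is a program. Comparing $\hat y$ with $\hat y+t\sigma$ shows that its gap is at least

$$
t\delta\operatorname{tr}\Sigma-\frac{t^2q^2}2=\frac{\operatorname{tr}\Sigma}{2n}\cdot\frac K{q^2}=:\varepsilon .
$$

This is the right side of (8).

*Step 2: when the calls give the same answers.* Run the procedure with the oracle for $g$. Its answers involve at most $nQ$ pairs $(\hat y+w,\xi)$. To each pair associate the slope $\nu=\nabla b(w,\xi)$. These slopes are functions of the sample and the internal randomness only.

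Let $E$ be the event that some nonzero slope satisfies $\langle\nu,\sigma\rangle\ge q|\nu|$. Since $\ell_{w,\xi}(\nu)\le\frac12|\nu|^2$,

$$
\ell_{w,\xi}(t\sigma)\le t\langle\nu,\sigma\rangle-\tfrac12|\nu|^2 .
$$

Off $E$, the right side is less than $t^2q^2/2$, so every pair is retained.

In that case, replacing $g$ by $g_\sigma$ leaves the objective of each call unchanged near the returned point. By convexity, that point remains a minimizer, with the same values and gradients. Let the oracle for $g_\sigma$ break ties in favor of the answer for $g$. Then the two runs coincide off $E$.

*Step 3: the event $E$ is unlikely.* Let $\mathbb P_0$ be the law under which $\sigma$ is uniform and the sample is drawn independently from $P^n$. Let $\mathbb P_1$ be the law under which $\sigma$ is uniform and the sample is drawn from $P_\sigma^n$. Hoeffding's inequality gives $\mathbb P_0(E)\le nQe^{-q^2/2}$.

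For $|x|\le\theta/2$, Taylor's theorem gives

$$
(1+x)^{1+\theta}\le1+(1+\theta)x+\tfrac12\theta(1+\theta)^2x^2 .
$$

Apply this with $x=-\delta\langle\sigma,s\rangle$, which has mean zero and variance $K/n$. We obtain

$$
\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^{1+\theta}\le e^{\theta(1+\theta)^2K/2}.
$$

By Hölder's inequality,

$$
\mathbb P_1(E)\le\Big(e^{(1+\theta)^2K/2}\,nQ\,e^{-q^2/2}\Big)^{\theta/(1+\theta)}\le e^{-1/\theta}\le\theta .
$$

*Step 4: conclusion.* Let $B$ be the output of the run with the oracle for $g$. Validity for each $(g_\sigma,P_\sigma)$, together with Steps 1–3, gives $\mathbb P_1(B\ge\varepsilon)\ge1-\alpha-\theta$. This $B$ depends only on the sample and the internal randomness. So Lemma 2 gives $\mathbb P_0(B\ge\varepsilon)\ge1-\alpha-2\theta$.

Under the last hypothesis of the theorem, $b$ does not depend on $\xi$. There are then at most $Q$ slopes, and the same proof applies with $Q$ in place of $nQ$. ∎

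*Remark 1.* On the benchmark, $\operatorname{tr}\Sigma=d$ and $D=\sqrt d$, and the condition on $n$ reads $n\ge16d^{3/2}/\theta$. If $\log Q=o(\sqrt d)$, letting $\theta\to0$ slowly turns the right side of (8) into $(1-o(1))\mathbb EG_n$.

More generally, suppose that the costs in Theorem 1 are also $\kappa^{-1}$-strongly convex on $\mathcal Y$. Then $\mathbb EG_n\le\kappa\operatorname{tr}\Sigma/(2n)$. When $\log(nQ)=o(D)$, the possible improvement is therefore at most a factor of about $\kappa$.

*Remark 2.* The procedure may be designed with $(g,P)$ in mind. Its difficulty is that it cannot verify the curvature of $g$ in every direction. The theorem does not apply to procedures that assume a known modulus of strong convexity. Nor does it apply to procedures whose level is guaranteed only in the limit for each fixed program.

## 4 A valid probabilistic upper bound from tilted sample problems

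Let $s(\xi)$ be the subgradient reported at $\hat y$, and let $\mu=\mathbb Es$. Convexity gives a nonnegative remainder

$$
b(y,\xi):=g(y,\xi)-g(\hat y,\xi)-\langle s(\xi),y-\hat y\rangle\in\big[0,\,2L|y-\hat y|\big],
$$

and

$$
G=\max_{y\in\mathcal Y}\{-\langle\mu,y-\hat y\rangle-\mathbb E b(y,\xi)\}.
$$

Because the remainder is nonnegative, its mean can be estimated with small relative error. The bias comes from replacing $\mu$ by $\bar\mu=\mathbb E^ns$. We instead replace $\mu$ by $J$ random slopes, at least one of which is likely to be pessimistic in the direction of $y^*$.

Put $a=\alpha/4$ and $m=\lfloor n/3\rfloor\ge1$. Superscripts $(1),(2),(3)$ indicate quantities computed from three disjoint blocks of $m$ observations. Let $\hat\Sigma$ be the empirical covariance matrix of $s$.

Let $t_J$ be the $a^{1/J}$-quantile of the standard normal distribution. Since $t_J^2\sim2\log J$, there is $J_\alpha\ge2$ such that $t_J\ge\sqrt{\log J}$ for all $J\ge J_\alpha$. We assume $J\ge J_\alpha$.

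**Recipe for a bound with $J$ tilts.**

1. *Metric.* With $h=n^{-1/4}$, form the matrix with entries
$$
h^{-2}\big[\varphi^{(1)}(he_i+he_j)-\varphi^{(1)}(he_i)-\varphi^{(1)}(he_j)+\varphi^{(1)}(0)\big].
$$
Let $\hat M$ be its projection onto the positive semidefinite cone. Set
$$
\gamma=\frac{\|\hat M^{1/2}\hat\Sigma^{(1)}\hat M^{1/2}\|}{L^2}+\frac1n,\qquad A=\hat M+\gamma I,\qquad S=A^{1/2}\Big(\hat\Sigma+\frac{3L^2}{a\sqrt n}I\Big)A^{1/2}.
$$

2. *Center and radius.* Use one of two variants, chosen in advance.
   - **Variant I.** Set $\nu_0=\bar\mu$ and $R^2=\|S\|/(an)$.
   - **Variant II.** Let $\zeta_0$ minimize $\varphi^{(1)}(\zeta)+\frac\gamma2|\zeta|^2$. Set
$$
\nu_0=\bar\mu^{(1)}+\zeta_0,\qquad U=(\bar\mu^{(2)}-\nu_0)^\top A(\bar\mu^{(3)}-\nu_0),\qquad R^2=2U^++\frac{4\|S\|_F}{am}.
$$

3. *Tilts.* Draw independent standard normal vectors $Z_1,\dots,Z_J$. Set
$$
\nu_j=\nu_0+\frac{2R}{t_J}A^{-1/2}Z_j,\qquad\lambda=\frac{L\|A\|^{1/2}}{2anR}.
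$$

4. *Output.*
$$
B=\max_{1\le j\le J}\ \max_{y\in\mathcal Y}\Big\{-\langle\nu_j,y-\hat y\rangle-\frac{\mathbb E^nb(y,\xi)}{1+\lambda}\Big\}=\max_{1\le j\le J}\frac{\varphi_n\big((1+\lambda)\nu_j-\bar\mu\big)}{1+\lambda}.
$$

By convex duality, $\zeta_0=(y_0-\hat y)/\gamma$, where $y_0$ minimizes $F^{(1)}(y)+|y-\hat y|^2/(2\gamma)$ over $\mathcal Y$. So $\zeta_0$ costs one call, and the recipe uses at most $J+(d+2)^2$ calls.

**Theorem 2 (Finite-sample validity).** *Both variants are valid for every $n\ge3$.*

*Proof.* Fix a program and a solution $y^*$. Write $v=y^*-\hat y$, $b=b(y^*,\xi)$ and $\Sigma_s=\operatorname{Cov}(s)$. We use four events, each of probability at least $1-a$.

*Covariance.* Since $|s|\le L$, we have $\mathbb E\|\hat\Sigma-\Sigma_s\|_F\le3L^2/\sqrt n$. By Markov's inequality, the first event gives $A^{1/2}\Sigma_sA^{1/2}\preceq S$.

*Remainder.* We have $\operatorname{Var}b\le2L|v|\,\mathbb Eb$. By Chebyshev's inequality, the second event gives

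$$
\mathbb E^nb\le\mathbb Eb+\sqrt{\frac{2L|v|\,\mathbb Eb}{an}}\le(1+\lambda)\mathbb Eb+\frac{L|v|}{2\lambda an}\le(1+\lambda)\mathbb Eb+R|v|_{A^{-1}}.\tag{9}
$$

The middle inequality holds for every $\lambda>0$, so $\lambda$ may depend on the sample.

*Slope.* The third event, together with the first, will give

$$
\langle\nu_0-\mu,v\rangle\le R|v|_{A^{-1}}.\tag{10}
$$

In Variant I, take the Chebyshev event $\langle\bar\mu-\mu,v\rangle\le|v|_{\Sigma_s}/\sqrt{an}$.

In Variant II, condition on the first block. Put $\omega=|\nu_0-\mu|_A^2$ and $N=\|A^{1/2}\Sigma_sA^{1/2}\|_F$. Then $U$ has mean $\omega$ and variance at most $2\omega N/m+N^2/m^2$. Hence, for any $a'\in(0,1)$,

$$
\mathbb P\Big(|U-\omega|\le\frac\omega2+\frac{2N}{a'm}\Big)\ge1-a'.\tag{11}
$$

Take $a'=a$. Since $N\le\|S\|_F$ on the first event, we get $\omega\le R^2$, which implies (10).

*Tilts.* By the definition of $t_J$, the fourth event gives an index $j$ with $-\langle A^{-1/2}Z_j,v\rangle\ge t_J|v|_{A^{-1}}$.

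On all four events, (9) and (10) yield

$$
G=-\langle\mu,v\rangle-\mathbb Eb\le-\langle\nu_0,v\rangle+2R|v|_{A^{-1}}-\frac{\mathbb E^nb}{1+\lambda}\le-\langle\nu_j,v\rangle-\frac{\mathbb E^nb}{1+\lambda}\le B.\qquad∎
$$

## 5 Quality and tractability of the bound

Below, $c_\alpha$ and $C_\alpha$ denote positive constants that depend only on $\alpha$. The threshold implicit in "for large $n$" may depend on the program, the sequence of candidates, $\alpha$ and $J$.

### 5.1 Quality

**Theorem 3 (From trace to Frobenius norm).** *Let the program be regular with $\Lambda\ne0$, and fix $J\ge J_\alpha$. For large $n$, each of the following holds with probability at least $4/5$.*

*(a) If $G=O(1/n)$, then Variant II satisfies*

$$
B\le C_\alpha\Big(1+\frac d{\log J}\Big)\Big(G+\frac{\|\Lambda\|_F}n\Big).
$$

*(b) If $\hat y=y^*$, then Variant I satisfies*

$$
\sqrt B\le\sqrt{G_n}+C_\alpha\sqrt{\Big(1+\frac d{\log J}\Big)\frac{\|\Lambda\|}n}.
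$$

*Proof.* *Step 1: the metric.* By (4), the mixed differences in the recipe converge in probability to the entries of $M$. By Lemma 1(b), $M^{1/2}\Sigma_sM^{1/2}\to\Lambda$. Hence $\hat M\to M$ and $\gamma\to\|\Lambda\|/L^2>0$ in probability. In particular, $A$ and $A^{-1}$ are bounded in probability, and $A\succeq M$ with probability tending to one.

The matrices $A^{1/2}\Sigma_sA^{1/2}$ and $\Sigma_s^{1/2}A\Sigma_s^{1/2}$ have the same eigenvalues, and $\operatorname{tr}\Sigma_s\le L^2$. So, up to $o_p(1)$,

$$
\|\Lambda\|\le\|S\|\le2\|\Lambda\|,\qquad\max\{N,\|S\|_F\}\le2\|\Lambda\|_F.\tag{12}
$$

*Step 2: the center in Variant II.* Let $\zeta^{(1)}$ be the analog of $\zeta_n$ for the first block. Compare $\zeta_0$ with the tilt $-\zeta^{(1)}$ and use (4):

$$
\varphi^{(1)}(\zeta_0)+\tfrac\gamma2|\zeta_0|^2\le G+\tfrac\gamma2|\zeta^{(1)}|^2+o_p(1/n).
$$

Since $\varphi^{(1)}\ge0$, this shows that $\zeta_0=O_p(n^{-1/2})$. Together with the lower bound in (5) it gives, up to $o_p(1/n)$,

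$$
\gamma|\zeta_0|^2\le2G+\gamma|\zeta^{(1)}|^2,\qquad|\zeta_0+\zeta^{(1)}|_M^2\le8G+2\gamma|\zeta^{(1)}|^2 .
$$

Now $\nu_0-\mu=\zeta_0+\bar\mu^{(1)}-\mu$, and $|\bar\mu^{(1)}-\mu-\zeta^{(1)}|_M=o_p(n^{-1/2})$ by Lemma 1(b). Therefore

$$
\omega\le12G+4\gamma|\zeta^{(1)}|^2+2\gamma|\bar\mu^{(1)}-\mu|^2+o_p(1/n).
$$

Both squared norms on the right have mean at most $L^2/m$. Hence $\omega=O_p(1/n)$, and $R^2=O_p(1/n)$ by (11) and (12).

Apply Markov's inequality at level $1/20$, then (11) with $a'=1/20$, and then (12). With probability at least $9/10-o(1)$,

$$
\max\{\omega,R^2\}\le C_\alpha\big(G+\|\Lambda\|_F/n\big).\tag{13}
$$

*Step 3: the tilted problems.* In both variants, $\nu_j-\mu=O_p(n^{-1/2})$. By (12), $nR^2$ stays away from zero in probability, so $\lambda=O_p(n^{-1/2})$. For the $j$th tilt, the vector $\zeta'$ of Lemma 1 is

$$
\zeta_j'=(\nu_j-\mu)+\lambda\nu_j+\big(\zeta_n-(\bar\mu-\mu)\big)=O_p(n^{-1/2}).
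$$

By Lemma 1(b), the last two summands have $M$-seminorm $o_p(n^{-1/2})$. Thus

$$
|\zeta_j'|_M\le|\nu_0-\mu|_M+2R|Z_j|/t_J+o_p(n^{-1/2}).\tag{14}
$$

By Gaussian concentration, $\max_j|Z_j|\le\sqrt d+\sqrt{2\log(20J)}$ with probability at least $19/20$. In that case $\max_j|Z_j|^2/t_J^2$ is at most an absolute constant times $1+d/\log J$.

Part (a) follows from (13), (14) and the upper bound in (5), with probability at least $17/20-o(1)$.

For part (b), (4) gives $B=\frac12\max_j|\zeta_j'|_M^2+o_p(1/n)$. With Lemma 1(b), it also gives $G_n=\frac12|\bar\mu-\mu|_M^2+o_p(1/n)$. Now use (14), (12) and $R^2=\|S\|/(an)$. ∎

With $J\ge e^d$, Variant II gives a bound of order $G+\|\Lambda\|_F/n$. No valid procedure improves on this order at any such program, whatever its number of calls.

**Theorem 4 (Optimality at each regular program).** *Let the program be regular with $\Lambda\ne0$, and let $G=O(1/n)$. For large $n$, every valid procedure satisfies*

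$$
\mathbb P\Big(B\ge\max\Big\{G,\frac{\|\Lambda\|_F}{40n}\Big\}\Big)\ge\frac58 .
$$

*This holds even if $g$ is known and validity is required only over the distribution of $\xi$.*

*Proof.* If $G\ge\|\Lambda\|_F/(40n)$, the claim follows from validity at $P$.

Otherwise, apply Lemma 2 with $W=M^{1/2}(s^*-\mathbb Es^*)$ and $\theta=1/4$. Passing from $P$ to $P_\sigma$ shifts the mean of $s^*$ by a vector $\zeta_\sigma=O(n^{-1/2})$ with

$$
|\zeta_\sigma|_M^2=\delta^2|\Lambda\sigma|^2=\|\Lambda\|_F/(4n).
$$

The density of $P_\sigma$ is uniformly $1+O(n^{-1/2})$, and $b^*\ge0$. So the mean of $b^*(v,\xi)$ changes by at most $O(n^{-1/2})\Delta(v)$.

Hence (6) and (7) hold with $P_\sigma$ in place of the empirical distribution and $\zeta_\sigma$ in place of $\zeta_n$. As in (5), the gap under $P_\sigma$ is at least

$$
\frac{\|\Lambda\|_F}{16n}-G-o(1/n)\ \ge\ \frac{\|\Lambda\|_F}{40n}
$$

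for large $n$. Validity under each $P_\sigma$ and Lemma 2 give the claim with probability at least $1-\alpha-1/8\ge5/8$. ∎

### 5.2 Tractability

Let $w_n(d,Q)$ be the infimum of the median of $B$ on the benchmark of Example 1, taken over valid procedures with $n$ scenarios and at most $Q$ calls.

**Theorem 5 (Trade-off between calls and quality).** *Let $Q\ge2\max\{(d+2)^2,J_\alpha\}$, and put*

$$
H(d,Q)=\sqrt d+\frac{d^{3/2}}{\sqrt d+\log Q}.
$$

*Then*

$$
c_\alpha H(d,Q)\le\liminf_{n\to\infty}nw_n(d,Q)\le\limsup_{n\to\infty}nw_n(d,Q)\le C_\alpha H(d,Q).
$$

*If moreover $d\to\infty$ and $\log Q=o(\sqrt d)$, then both limits equal $(1+o(1))\,d/2$.*

*Proof.* Theorem 4 gives the term $\sqrt d$ of the lower bound. Theorem 1 with $\theta=1/10$, in its version with $\log Q$, gives the other term. Both hold with probability above $1/2$.

When $\log Q=o(\sqrt d)$, Theorem 1 gives $(1+\theta)^{-2}(1-o(1))\,d/2$ for every fixed $\theta\le1/10$. This is the sharp lower bound.

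For the upper bounds take $J=Q-(d+2)^2\ge Q/2$. If $\log Q\ge\sqrt d$, use Theorem 3(a) with $G=0$ and $\|\Lambda\|_F=\sqrt d$.

Otherwise use Theorem 3(b) with $\|\Lambda\|=1$. Since $2nG_n$ converges in distribution to $\chi^2_d$, we have $nG_n\le d/2+3\sqrt d$ with probability at least $9/10$ for large $n$. So, with probability at least $7/10$,

$$
\sqrt{nB}\le\sqrt{d/2+3\sqrt d}+C_\alpha\sqrt{1+d/\log J}.
$$

The square of the right side is at most $C_\alpha d$. It equals $(1+o(1))\,d/2$ as $d\to\infty$, because $J\ge(d+2)^2$. ∎

*Remark 3.* Solving the benchmark when the mean of $\xi$ is unknown amounts to estimating that mean under squared error. An expected gap $\varepsilon$ therefore requires order $d/\varepsilon$ scenarios. As $\varepsilon\to0$, certifying an optimal candidate to accuracy $\varepsilon$ requires only order $\sqrt d/\varepsilon$ scenarios. With polynomially many calls, certification again requires order $d/\varepsilon$.

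## 6 Extension to risk-averse programs

We return to (1), with $G=\rho(f_{\hat x})-z^*$. Let $\mathcal X$ be compact and convex. Let each $f(\cdot,\xi)$ be convex and Lipschitz with a known constant, and let its values on $\mathcal X$ lie in a known compact interval $\mathcal U$.

We consider expectation quadrangle risk measures, as in [2]. Here $r(Y,u)=u+\psi(Y-u)$, where $\psi$ is convex, nondecreasing and Lipschitz, with $\psi(0)=0$ and $\psi(t)\ge t$. This includes $\mathrm{CVaR}_\beta$, for which $\psi(t)=t^+/(1-\beta)$. It also includes entropic risk, after continuing $\psi$ linearly outside $\mathcal U-\mathcal U$.

The reformulation (2) is then a program in the sense of Section 2.2, with $d=\dim x+1$. Each call for $g$ can be carried out by one call for $f$.

Following [2], we draw a fresh sample, here of size $n$. We let $\hat u$ minimize the average of $r(f_{\hat x},u)$ over that sample, and apply the recipe to $\hat y=(\hat x,\hat u)$.

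**Proposition 1 (Risk-averse bound).** *The resulting bound satisfies $\mathbb P(B\ge G)\ge1-\alpha$ for every such program and every $n\ge3$. If the reformulation is regular with $\Lambda\ne0$ and $G=O(1/n)$, then Variant II satisfies the bound of Theorem 3(a) with probability at least $3/4$ for large $n$.*

*Proof.* The gap $\tilde G$ of $\hat y$ in (2) is at least $G$. So validity follows from Theorem 2 by conditioning on the fresh sample.

Let $u^\circ$ be optimal for $\hat x$. Write $(\hat x,u^\circ)=y^*+v^\circ$ and $\hat y=y^*+\hat v$, so that $\Delta(v^\circ)=G$ and $\Delta(\hat v)=\tilde G$. Let $\zeta$ be the analog of $\zeta_n$ for the fresh sample. Optimality of $\hat u$, together with (6) and (7), gives

$$
\tilde G\le G+\langle\zeta,v^\circ-\hat v\rangle+\varepsilon_n(\tilde G+G+2/n)
$$

with probability tending to one.

The vector $v^\circ-\hat v$ is a multiple of the last coordinate vector $e$. Let $w$ minimize $|w|_M$ subject to $\langle w,e\rangle=1$, so that $Mw=|w|_M^2e$. In the inner product above we may replace $\zeta$ by $\tilde\zeta=\langle\zeta,e\rangle w$. Applying (3) with $t=1/2$ to $v^\circ$ and $\hat v$ gives

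$$
\tilde G\le3G+4|\tilde\zeta|_M^2+o_p(1/n).
$$

If $|w|_M=0$, then $|\tilde\zeta|_M=0$. Otherwise $|\tilde\zeta|_M$ is the absolute inner product of $M^{1/2}\zeta$ with the unit vector $M^{1/2}w/|w|_M$. In both cases $\mathbb E|\tilde\zeta|_M^2\le\|\Lambda\|/n$.

Hence $\tilde G\le3G+101\|\Lambda\|/n$ with probability at least $24/25-o(1)$. Theorem 3(a) holds along every sequence of candidates that obey this bound, and therefore uniformly over them. Conditioning on the fresh sample completes the proof. ∎

The full trade-off also holds for conditional value-at-risk. Fix $\beta\in(0,1)$ and let $p=(1-\beta)/2$. Take $c$ and $\xi$ as in Example 1, and let $\eta$ be an independent Bernoulli($p$) variable. On $\mathcal X=[-1,1]^d$, with $\hat x=0$, define

$$
f(x,(\eta,\xi))=c(x)+(1-\beta)\,p^{-1/2}\,\eta\,\big(d-\langle\xi,x\rangle\big).\tag{15}
$$

**Proposition 2 (Trade-off for CVaR).** *Consider procedures that are valid for $\mathrm{CVaR}_\beta$ over all convex programs with the Lipschitz constant and cost interval of (15). Then Theorem 5 holds for the benchmark (15), with $(d+3)^2$ in place of $(d+2)^2$. Here the cost interval is $\mathcal U=[0,\ d/2+2d(1-\beta)p^{-1/2}]$.*

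*Proof.* The second term of (15) is nonnegative on $\mathcal X$, and it is positive with probability at most $p<1-\beta$. So $\mathrm{CVaR}_\beta(f_x)$ is the expectation of

$$
\tilde g(x,(\eta,\xi))=c(x)+p^{-1/2}\eta\,(d-\langle\xi,x\rangle).
$$

This identity survives any change of $c$, and any change of distribution that preserves the law of $\eta$.

The gradient of $\tilde g$ at $0$ is $-p^{-1/2}\eta\xi$, with covariance $I$. When applied to $\tilde g$, the proofs of Theorems 1 and 4 use only changes of the two kinds just described. They preserve the Lipschitz constant of $f$ and keep its values in $\mathcal U$. Both $f$ and $\tilde g$ have remainder $c$, so Step 2 of Theorem 1 applies equally to calls for $f$. The lower bounds follow.

For the upper bounds, consider the reformulated objective as a function of $u$. Its slope is $-\beta/(1-\beta)$ for $u<c(x)$ and at least $1/2$ for $u>c(x)$. Under small tilts the optimal $u$ is therefore $c(x)$, and

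$$
V(\zeta_x,\zeta_u)=\frac{|\zeta_x|^2}{2(1+\zeta_u)}.
$$

So the reformulation is regular, with $M=\Lambda=\operatorname{diag}(I,0)$.

Reserve $\lceil\sqrt n\rceil$ observations as the fresh sample. Then $\hat u=0$, which is optimal, with probability tending to one. The proof of Theorem 5 now applies in dimension $d+1$. ∎

Three questions remain open. Theorem 4 concerns the gap in (2), so we have not shown that Proposition 1 is optimal at every risk-averse program. Theorem 3 is asymptotic in $n$, and an explicit threshold would require a quantitative form of regularity. Finally, Theorem 1 is an oracle bound. We do not know whether a comparable barrier holds for explicitly given two-stage linear programs under a standard complexity assumption.
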